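\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}^0}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fed}{\texttt{FedLQR}}

\title{Model-Free Federated LQR with Heterogeneous Systems:\\ A Short Proof of Stability and Linear Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \Fed{} algorithm of Wang, Toso, Mitra and Anderson, $M$ agents with unknown and different linear dynamics learn one feedback gain from rollouts. Their main theorem says that all local and global policies stabilize every system, and that the output is near-optimal for each agent, up to a heterogeneity bias, with $M$ times fewer samples per agent. We give a short, self-contained proof. It rests on two observations: (i) \textit{every policy computed in a round, local or global, is a single inexact gradient step from the last global policy, for all $M$ costs at once}; and (ii) \textit{smoothness and bounded gradient heterogeneity are the same Cauchy estimate}. The proof reaches the bias constant stated in the theorem, under a weaker heterogeneity condition, and contains the model-based theorem as the case of zero error. We also spell out two restrictions that the original statement leaves implicit, a finite horizon and a small tolerance, and show that neither can be dropped.
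\end{abstract}

\section{Introduction}

Policy gradient (PG) methods solve the linear quadratic regulator (LQR) problem without a model \citep{fazel}, but accurate gradient estimates take many rollouts. Federated learning (FL) lets a group of similar systems share this expense. \citet{wang} made the idea precise with \Fed{}, in which each agent takes several zeroth-order PG steps on its own system and a server averages the results. Their Theorem~2 gives stability at every iteration, linear convergence to a neighborhood of each agent's optimum, and a linear speedup in the number of agents.

\textbf{Motivation.} The published proof passes through fifteen lemmas, several of them imported from the single-agent literature. It contains an operator perturbation analysis for the gradient heterogeneity, two applications of the matrix Freedman inequality under different filtrations, and separate recursions for local stability, client drift and per-round progress. We ask how much of this is needed.

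\textbf{Q1.} \emph{Can one descent inequality give local stability, global stability and convergence?}

\textbf{Q2.} \emph{Does gradient heterogeneity need an argument of its own, if we want polynomial constants?}

\textbf{Q3.} \emph{How much probability does the speedup require?}

\textbf{Challenges:} A zeroth-order estimate is controlled only at a safely stabilizing policy, while the policies stay stabilizing only if the estimates are controlled. Moreover, the speedup means that each local estimate is much noisier than the server's average. Since the step-sizes may not depend on the target accuracy, we cannot remove the local steps by sending the local step-size to zero.

\textbf{Our Contributions:}

$\bullet$ \textbf{One descent inequality.} We show that all true gradients queried in a round lie in one ball around agent $i$'s gradient at the global policy. Their averages lie in the same ball. Hence one inexact-step lemma (Lemma~\ref{lem:step}) applies to every local and global policy, and there is no drift recursion to solve.

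$\bullet$ \textbf{One regularity estimate.} The cost is bounded and holomorphic in $(A,B,K)$ on a complex ball of explicit radius. Cauchy's estimate gives the gradient, smoothness and heterogeneity bounds together (Lemma~\ref{lem:reg}).

$\bullet$ \textbf{One martingale.} Ordered in time, the centered rollouts form a bounded martingale difference sequence. A Hoeffding-type bound gives a single good event (Lemma~\ref{lem:var}), on which the analysis is deterministic.

The appendix proves everything we use, apart from calculus, Cauchy's estimate and the classical existence of an optimal LQR gain.

\section{Related Work}

The closest work is \citet{wang}, to whom the algorithm, the stabilizing set and the theorem are due. We follow the numbering of their journal version. We know of no other proof of their model-free theorem.

\begin{itemize}
\item \textbf{Federated and multitask LQR:} \citet{fujinami} and \citet{stamouli} analyze exact gradients without local updates. \citet{toso} study asynchronous aggregation with two-point, infinite-horizon cost evaluations. \citet{rostami} treat noisy uplinks through a relative-plus-additive error bound; they take one step per round and quote the heterogeneity and estimation lemmas of \citet{wang}. \citet{lee} remove client drift by modifying the algorithm, using exact gradients. They deduce gradient heterogeneity from compactness and joint real analyticity in $(A,B,K)$; see also \citet{bu}. Lemma~\ref{lem:reg} is a quantitative form of that idea, with explicit constants in place of compactness.

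\item \textbf{Policy Gradient (PG):} Gradient domination and its proof are from \citet{fazel}. So is the splitting of the estimation error into smoothing, truncation and sampling parts; see also \citet{gravell}. The spherical smoothing identity appears in \citet{flaxman}. Measuring a closed-loop matrix in a Lyapunov norm is the strong stability device of \citet{cohen}.

\item \textbf{Optimization and concentration:} Pairing a small local step with a large global step is standard in FL \citep{scaffold}. Lemma~\ref{lem:step} is a local version of the usual descent estimate for gradients with relative and absolute bias \citep{ajalloeian}. Lemma~\ref{lem:hoeffding}, and the use of $\cosh$ to prove it, are due to \citet{pinelis}.
\end{itemize}

\section{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $[M]=\{1,\dots,M\}$, and $\|B\|_{\max}=\max_i\|B^{(i)}\|$. The agent index is dropped when only one system is involved.

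\section{Problem Setup}

\textbf{Federated LQR:} Agent $i\in[M]$ has dynamics $x_{t+1}=A^{(i)}x_t+B^{(i)}u_t$, with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $x_0\sim\mathcal D$. Put $d=n_xn_u$. Given $Q,R\succ0$, the policy $u_t=-Kx_t$ has cost and state covariance
\[
C^{(i)}(K)=\E\sum_{t\ge0}x_t^\top(Q+K^\top RK)x_t,\qquad \Sigma^{(i)}_K=\E\sum_{t\ge0}x_tx_t^\top .
\]
The systems satisfy $\|A^{(i)}-A^{(j)}\|\le\epsilon_1$ and $\|B^{(i)}-B^{(j)}\|\le\epsilon_2$ for all $i,j$. The following is assumed throughout.

\begin{assume}
We have $\Sigma_0:=\E[x_0x_0^\top]\succeq\mu I$ with $\mu>0$, and $\|x_0\|\le H$ almost surely. The initial gain $K_0$ stabilizes all $M$ systems.
\end{assume}

Let $K_i^*$ be the optimal gain of agent $i$, and set
\[
f_i(K)=C^{(i)}(K)-C^{(i)}(K_i^*),\qquad \Delta_i=f_i(K_0),\qquad
\lambda_i=\frac{\mu^2\sigma_{\min}(R)}{\|\Sigma^{(i)}_{K_i^*}\|},\qquad \gamma=\min_i\lambda_i\Delta_i .
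\]

\begin{definition}[Stabilizing set]
Fix $\beta\ge1$ and let $\G=\{K: f_i(K)\le\beta\Delta_i\text{ for all }i\}$. Put $\bar C=\sup_{K\in\G}\max_iC^{(i)}(K)<\infty$ and $\kappa=\bar C/(\mu\sigma_{\min}(Q))\ge1$.
\end{definition}

\textbf{Single-agent setting:} Let $F=A-BK$. Since $C(K)\ge\mu\sigma_{\min}(Q)\sum_t\|F^t\|^2$, a gain of finite cost is stabilizing. In that case $C(K)=\tr(P\Sigma_0)\ge\mu\|P\|$, where $P=Q+K^\top RK+F^\top PF$. Therefore $C(K)\le c$ implies
\begin{equation}\label{eq:lyap}
Q+K^\top RK\preceq P\preceq\frac c\mu I,\qquad F^\top PF\preceq P-Q\preceq\Big(1-\frac{\mu\sigma_{\min}(Q)}{c}\Big)P .
\end{equation}

\section{The \Fed{} algorithm}

\textbf{Algorithm description:} In round $n=0,\dots,N-1$, each agent $j$ starts from $K^{(j)}_{n,0}=K_n$ and makes $L$ local updates, which the server then aggregates:
\begin{equation}\label{eq:alg}
K^{(j)}_{n,l+1}=K^{(j)}_{n,l}-\eta_l\,g^{(j)}_{n,l}\quad(0\le l<L),\qquad
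K_{n+1}=K_n+\frac{\eta_g}{M}\sum_{j=1}^M\big(K^{(j)}_{n,L}-K_n\big).
\end{equation}
Here $\eta_l,\eta_g>0$ are the constant local and global step-sizes, and $\eta:=L\eta_l\eta_g$.

\textbf{Zeroth-order estimates:} The direction $g^{(j)}_{n,l}$ is the mean of $n_s$ samples taken at $K=K^{(j)}_{n,l}$. For each sample, the agent draws $U$ uniformly from the sphere $\|U\|_F=r$ and $x_0\sim\mathcal D$, independently of each other and of all other draws. It runs its system under $K+U$ for $\tau\ge1$ steps and returns\footnote{The sum starts at $t=0$, as in the appendix of \citet{wang}.}
\begin{equation}\label{eq:zo}
Z=\frac d{r^2}\,\widehat C\,U,\qquad \widehat C=\sum_{t=0}^{\tau-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).
\end{equation}

\section{Necessity of a Finite Horizon and a Small Tolerance}\label{sec:nec}

As printed, Theorem~2 of \citet{wang} puts no upper bound on the number of rounds $N$ or on the tolerance $\epsilon$. Its proof controls the failure probability of one round at a time, and it takes $\epsilon$ sufficiently small (see the footnote to their Lemma~18). Some restriction of each kind is unavoidable. This section explains our hypotheses and is not used in the proof.

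Take $M$ identical scalar systems with $A=0$, $B=Q=R=1$, $x_0$ uniform on $\{\pm1\}$, and $K_0=1/2$. The stabilizing gains are $|K|<1$, and $C(K)=(1+K^2)/(1-K^2)$. Here $U=\pm r$ and $\widehat C\ge1$, so $Z\le-1/r$ whenever $U=-r$.

\begin{proposition}
In this instance, for any fixed $\eta_l,\eta_g,r,\tau,n_s$, almost surely some $K_n$ is not stabilizing.
\end{proposition}
\begin{proof}
With probability $2^{-MLn_s}$, independently across rounds, every perturbation in round $n$ equals $-r$, and then $K_{n+1}\ge K_n+\eta/r$. Almost surely $\lceil2r/\eta\rceil$ such rounds occur in a row, moving the gain by at least $2$.
\end{proof}

\begin{proposition}
In this instance with $\beta=1$, for any step-sizes, the probability that all local policies lie in $\G$ is at most $(1-2^{-n_s})^M$.
\end{proposition}
\begin{proof}
We have $\G=[-1/2,1/2]$. If the first $n_s$ perturbations of agent $j$ equal $-r$, then $K^{(j)}_{0,1}>1/2$.
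\end{proof}

For a fixed tolerance, a sample size of order $\log(M)/M$ allows $n_s=1$ once $M$ is large. So for $\beta=1$ the tolerance must shrink as $M$ grows. We will see that this is unnecessary for $\beta>1$.

\section{Background on the LQR cost}

\begin{definition}[Admissible constants]\label{def:adm}
Numbers $\varrho,G>0$, $\ell\ge2\max_i\lambda_i$ and $\zeta\ge0$ are \emph{admissible} if, for all $K\in\G$, $i,j\in[M]$ and $\|U\|_F\le\varrho$,
\begin{gather}
C^{(i)}(K+U)\le2\bar C,\qquad \|\nabla C^{(i)}(K)\|_F\le G,\label{eq:bounded}\\
\|\nabla C^{(i)}(K+U)-\nabla C^{(i)}(K)\|_F\le\ell\|U\|_F,\label{eq:smooth}\\
\|\nabla C^{(j)}(K)-\nabla C^{(i)}(K)\|_F\le\zeta.\label{eq:het}
\end{gather}
\end{definition}

Our theorems hold for every admissible choice, and in particular for the smallest valid $\zeta$. The next lemma supplies one choice with polynomial dependence on the problem data. We have not optimized it.

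\begin{lemma}[Smoothness and gradient heterogeneity]\label{lem:reg}
Let
\[
\bar k=1+\sqrt{\frac{\bar C}{\mu\sigma_{\min}(R)}},\qquad
\omega=\frac1{12\kappa^{3/2}(\bar k+\|B\|_{\max})},\qquad
W=4\kappa^2H^2\big(\|Q\|+\bar k^2\|R\|\big).
\]
Then $\varrho=\omega\bar C/W$, $G=W/(2\omega)$, $\ell=W/\omega^2$ and $\zeta=\ell(\epsilon_1+\epsilon_2)$ are admissible.
\end{lemma}

\begin{lemma}[Gradient domination; \citealp{fazel}]\label{lem:pl}
If $K$ stabilizes system $i$, then $\|\nabla C^{(i)}(K)\|_F^2\ge4\lambda_if_i(K)$.
\end{lemma}

\section{Main results}

Fix admissible constants, and define the heterogeneity bias of agent $i$ as $\mathcal B_i=\zeta^2/(4\lambda_i)$. We require the heterogeneity and the tolerance $\epsilon$ to satisfy
\begin{equation}\label{eq:regime}
\zeta^2\le\gamma,\qquad 4\epsilon\le\gamma,\qquad\text{and, if }\beta=1,\quad 4ML\epsilon\le\gamma .
\end{equation}
We take any step-sizes such that
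\begin{equation}\label{eq:steps}
\eta\le\min\Big\{\frac1\ell,\frac{\varrho}{2G}\Big\},\qquad \eta_g\ge16\sqrt{ML},\qquad\text{and, if }\beta>1,\quad \eta_g\ge\frac{ML}{\beta-1}.
\end{equation}
To meet \eqref{eq:steps}, choose $\eta$ and $\eta_g$ and set $\eta_l=\eta/(L\eta_g)$. None of these depends on $\epsilon$, $\delta$ or $N$. The bound on $\eta$, which sets the rate, does not involve $M$ or $L$.

\subsection{Model-based setting, with errors}

\begin{lemma}[Inexact step]\label{lem:step}
Let $K\in\G$, $a=\|\nabla C^{(i)}(K)\|_F$, $\nu\ge0$ and $s=\zeta+\sqrt\nu$. Suppose that
\[
\|g-\nabla C^{(i)}(K)\|_F\le s+\frac{a+s}{15},\qquad 0\le\alpha\le\frac1\ell,\qquad \alpha\|g\|_F\le\varrho .
\]
Then, with $\theta=\frac32\alpha\lambda_i\in[0,1]$,
\[
f_i(K-\alpha g)\le(1-\theta)f_i(K)+\theta\,\Phi_i(\nu),\qquad\text{where }\Phi_i(\nu):=\frac{\zeta^2+4\nu}{2\lambda_i}.
\]
\end{lemma}

Now run \eqref{eq:alg} with arbitrary directions. Let $\xi^{(j)}_{n,l}=g^{(j)}_{n,l}-\nabla C^{(j)}(K^{(j)}_{n,l})$ if $K^{(j)}_{n,l}\in\G$, and let $\xi^{(j)}_{n,l}=0$ otherwise. Call the run \emph{$\epsilon$-accurate} if, for every $n<N$,
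\begin{equation}\label{eq:acc}
\max_{j,l}\big\|\xi^{(j)}_{n,l}\big\|_F\le\sqrt{ML\epsilon}
\qquad\text{and}\qquad
\Big\|\frac1{ML}\sum_{j=1}^M\sum_{l=0}^{L-1}\xi^{(j)}_{n,l}\Big\|_F\le\sqrt\epsilon .
\end{equation}
Nothing is required outside $\G$, so \eqref{eq:acc} can be verified before stability is known.

\begin{theorem}[Accurate runs]\label{thm:det}
Let $\epsilon\ge0$, and assume \eqref{eq:regime} and \eqref{eq:steps}. In an $\epsilon$-accurate run, all local and global policies lie in $\G$, and for all $i\in[M]$ and $n\le N$,
\[
f_i(K_n)\le\Big(1-\frac32\eta\lambda_i\Big)^n\Delta_i+2\mathcal B_i+\frac{2\epsilon}{\lambda_i}.
\]
\end{theorem}

\textbf{Main Takeaways:} Individual errors may be $\sqrt{ML}$ times larger than the error of the average at no cost in accuracy. With exact gradients we take $\epsilon=0$ and obtain the model-based Theorem~1 of \citet{wang}, with bias $2\mathcal B_i$ where their proof gives $12\mathcal B_i$.

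\subsection{Model-free setting}

\begin{lemma}[Variance reduction]\label{lem:var}
Let $\epsilon>0$, $\delta\in(0,1)$ and $b=2dH^2\bar C/(\mu r)$. Suppose that
\begin{equation}\label{eq:params}
r\le\min\Big\{\varrho,\frac{\sqrt\epsilon}{4\ell}\Big\},\qquad
\tau\ge2\kappa\log\frac{8d\bar C}{r\sqrt\epsilon},\qquad
n_s\ge\frac{32b^2}{ML\epsilon}\log\frac{4MLN}{\delta}.
\end{equation}
Then \Fed{} with the estimates \eqref{eq:zo} is $\epsilon$-accurate with probability at least $1-\delta$.
\end{lemma}

\begin{theorem}[Model-free]\label{thm:main}
Let $\epsilon>0$ and $\delta\in(0,1)$, assume \eqref{eq:regime}, \eqref{eq:steps} and \eqref{eq:params}, and put $\epsilon_i'=4\epsilon/\lambda_i$. With probability at least $1-\delta$, the following hold simultaneously.
\begin{enumerate}
\item \textbf{(Global policies)} $K_n\in\G$ for all $n\le N$.
\item \textbf{(Local policies)} $K^{(j)}_{n,l}\in\G$ for all $j\in[M]$, $n<N$ and $l\le L$.
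\item \textbf{(Convergence)} For every $i$ such that $N\ge\frac1{\eta\lambda_i}\log\frac{2\Delta_i}{\epsilon_i'}$,
\[
C^{(i)}(K_N)-C^{(i)}(K_i^*)\le\epsilon_i'+2\mathcal B_i .
\]
\end{enumerate}
\end{theorem}

\textbf{Discussion:} The condition $4\epsilon\le\gamma$ says exactly that $\epsilon'_i\le\Delta_i$ for all $i$: the target accuracy is no larger than the initial gap. Taking $r$ of order $\sqrt\epsilon$ and $N$ of order $\log(1/\epsilon)$, each agent uses
\[
NLn_s=\tilde{\mathcal O}\Big(\frac1{M\epsilon^2}\Big)
\]
rollouts, up to rounding $n_s$ to an integer. This is the linear speedup. Each rollout has length $\mathcal O(\log(1/\epsilon))$.

\textbf{Recovering the original statement:} In the notation of \citet{wang}, the roles of $\varrho$, $\ell$ and $\zeta$ are played by
\[
\min\{\underline h_\Delta,\ \bar C/\bar h_{\rm cost}\},\qquad \bar h_{\rm grad},\qquad
\sqrt{\min\{n_x,n_u\}}\,\big(\epsilon_1\bar h^1_{\rm het}+\epsilon_2\bar h^2_{\rm het}\big).
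\]
We do not rely on their formulas for these constants, since Lemma~\ref{lem:reg} provides constants of this form and any other valid ones will do. Under this dictionary, $\mathcal B_i$ is their $\mathcal B(\epsilon_1,\epsilon_2)$, $\epsilon_i'$ is their $\epsilon'$, and items 1--3 are their three conclusions. (Their theorem states the bias $2\mathcal B$, while the last display of its proof reaches $8\mathcal B$.)

Let $c_0=\max\{1,4/\min_i\lambda_i\}$, so that $\epsilon$ and all $\epsilon_i'$ are at most $c_0\epsilon$. On inserting the definitions of their functions $\bar h^3_{\rm het}$, $h_r'$, $h_\tau$ and $h_{\rm sample,trunc}$, their hypotheses imply
\begin{equation}\label{eq:orig}
\zeta^2\le\frac\gamma4,\qquad r\le\min\Big\{\varrho,\frac{c_0\epsilon}{4\ell}\Big\},\qquad
\tau\ge\frac{4d\kappa\bar C}{rc_0\epsilon},\qquad
n_s\ge\frac{32b^2}{ML(c_0\epsilon)^2}\log\frac{2ML}\delta .
\end{equation}
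For small $\epsilon$ these are more demanding than ours, and they absorb the factor $N$ in \eqref{eq:params}.

\begin{corollary}[Theorem~2 of \citealp{wang}]\label{cor:orig}
Assume \eqref{eq:orig} and take step-sizes as in \eqref{eq:steps}. Let $0<4\epsilon\le\min\{\gamma,c_0^{-2}\}$, with $4ML\epsilon\le\gamma$ if $\beta=1$. Then the conclusion of Theorem~\ref{thm:main} holds for every horizon $N\le2^{1/(c_0^2\epsilon)-2}$.
\end{corollary}

The only added conditions are of the two kinds shown to be needed in Section~\ref{sec:nec}. The permitted horizon is exponential in $1/\epsilon$, whereas item 3 needs only a logarithmic one.

\section{Conclusions and Future Work}

The guarantees for \Fed{} follow from one inexact-step inequality, once every policy in a round is measured from the last global policy. The proof of Theorem~\ref{thm:det} uses the costs only through Definition~\ref{def:adm} and gradient domination, and the estimator only through \eqref{eq:acc}. It therefore applies unchanged to closed-loop bounds on $\zeta$, such as those of \citet{stamouli}. Our argument uses a large global step-size; a similarly short analysis of plain averaging, $\eta_g=1$, would be of interest.

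\appendix
\section{Appendix}

\subsection{Appendix Roadmap}

Section~\ref{app:lqr} proves the two facts about the LQR cost. Section~\ref{app:det} contains the deterministic argument, and Section~\ref{app:prob} the probabilistic one.

\subsection{Useful Lemmas and Constants}\label{app:lqr}

\subsubsection{Proof of Lemma~\ref{lem:reg}}

For a triple $z=(A,B,K)$ of \emph{complex} matrices, put $|z|=\|A\|+\|B\|+\|K\|_F$ and
\[
J(z)=\sum_{t\ge0}\tr\big[(F^t)^\top(Q+K^\top RK)F^t\Sigma_0\big],\qquad F=A-BK.
\]
Transposes are not conjugated, so each term is a polynomial in $z$. For real $z$, this is the LQR cost.

Fix $z=(A^{(i)},B^{(i)},K)$ with $K\in\G$. By \eqref{eq:lyap} with $c=\bar C$,
\[
\|K\|\le\bar k-1,\qquad \|P^{1/2}\|\,\|P^{-1/2}\|\le\sqrt\kappa,\qquad
\|P^{1/2}FP^{-1/2}\|\le\sqrt{1-1/\kappa}\le1-\frac1{2\kappa}.
\]
Let $z'=(A',B',K')$ be complex with $|z'-z|\le3\omega$, and let $F'=A'-B'K'$. Since $3\omega\le1$, we have $\|K'\|\le\bar k$ and
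\[
\|F'-F\|=\|(A'-A^{(i)})-(B'-B^{(i)})K'-B^{(i)}(K'-K)\|\le3\omega(\bar k+\|B\|_{\max})=\frac1{4\kappa^{3/2}} .
\]
Hence $\|P^{1/2}F'P^{-1/2}\|\le1-\frac1{4\kappa}$, and so $\|(F')^t\|^2\le\kappa(1-\frac1{4\kappa})^t$. As $\tr\Sigma_0\le H^2$, the series converges uniformly on this ball and $|J|\le W$ there. In particular, $J$ is holomorphic in its interior.

For $|z'-z|\le\omega$ and $|u|=|v|=1$, Cauchy's estimate on a disc of radius $2\omega$, and on a bidisc of radii $(\omega,\omega)$, gives
\[
|DJ(z')[u]|\le\frac W{2\omega}=G,\qquad |D^2J(z')[u,v]|\le\frac W{\omega^2}=\ell .
\]
Thus, on the real ball $|z'-z|\le\omega$, the gradient $\nabla_KJ$ has Frobenius norm at most $G$ and is $\ell$-Lipschitz in all three matrices.

The bound $|J(z)|\le W$ gives $\bar C\le W$, so $\varrho\le\omega$. Together with $G\varrho\le\bar C$, this proves \eqref{eq:bounded} and \eqref{eq:smooth}. If $\epsilon_1+\epsilon_2\le\omega$, then $(A^{(j)},B^{(j)},K)$ lies in the ball and \eqref{eq:het} is the same Lipschitz bound. Otherwise, the left side of \eqref{eq:het} is at most $2G=\ell\omega\le\zeta$. Finally, $H^2\ge\mu$ and $\|\Sigma^{(i)}_{K_i^*}\|\ge\mu$ give $\ell\ge W\ge4\mu\sigma_{\min}(R)\ge4\lambda_i$. \hfill$\Box$

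\subsubsection{Proof of Lemma~\ref{lem:pl}}

We recall the argument of \citet{fazel}. Let $P$ belong to $K$, and put $S=R+B^\top PB$ and $E=SK-B^\top PA$. For a stabilizing $K'=K+D$ and $F'=A-BK'$, expansion gives
\[
Q+K'^\top RK'+F'^\top PF'-P=D^\top E+E^\top D+D^\top SD .
\]
Taking the trace against $\Sigma_{K'}=\Sigma_0+F'\Sigma_{K'}F'^\top$ yields
\[
C(K')-C(K)=\tr\big[\Sigma_{K'}(D^\top E+E^\top D+D^\top SD)\big].
\]
Since $\Sigma_{K'}$ is continuous in $K'$, we get $\nabla C(K)=2E\Sigma_K$, and so $\|\nabla C(K)\|_F\ge2\mu\|E\|_F$. By completing the square, the matrix in parentheses is $\succeq-E^\top S^{-1}E$. The choice $K'=K_i^*$ then gives
\[
f_i(K)\le\frac{\|\Sigma_{K_i^*}\|\,\|E\|_F^2}{\sigma_{\min}(R)}\le\frac{\|\nabla C(K)\|_F^2}{4\lambda_i}. \tag*{$\Box$}
\]

\subsection{The model-based setting, with errors}\label{app:det}

\subsubsection{Proof of Lemma~\ref{lem:step}}

Integrating \eqref{eq:smooth} along the step and using $\ell\alpha\le1$,
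\[
f_i(K-\alpha g)-f_i(K)\le-\alpha\langle\nabla C^{(i)}(K),g\rangle+\frac\alpha2\|g\|_F^2
=-\frac\alpha2a^2+\frac\alpha2\|g-\nabla C^{(i)}(K)\|_F^2 .
\]
Since $4+\frac23\cdot16^2+\frac16\cdot16^2<15^2$, the Cauchy--Schwarz inequality gives
\[
\|g-\nabla C^{(i)}(K)\|_F^2\le\Big(\frac{a+16\zeta+16\sqrt\nu}{15}\Big)^2\le\frac{a^2}4+\frac32\zeta^2+6\nu .
\]
So the change in $f_i$ is at most $-\frac38\alpha a^2+\frac34\alpha(\zeta^2+4\nu)$. By Lemma~\ref{lem:pl}, this is at most $-\theta f_i(K)+\theta\Phi_i(\nu)$. \hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:det}}

Put $m=ML$, $s=\zeta+\sqrt\epsilon$ and $s'=\zeta+\sqrt{m\epsilon}$, so that $s\le s'\le\sqrt m\,s$. By \eqref{eq:regime}, $\Phi_i(\epsilon)\le\Delta_i$ and $s\le\frac32\sqrt\gamma$. Lemma~\ref{lem:pl} at $K_0$ gives $G\ge2\sqrt\gamma$, and hence $s\le\frac34G$.

We argue by induction on $n$. Assume that $f_i(K_n)\le\Delta_i$ for all $i$, as is true for $n=0$, and put $a_i=\|\nabla C^{(i)}(K_n)\|_F\le G$. By \eqref{eq:steps},
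\begin{equation}\label{eq:short}
\tfrac{16}{15}\,\eta\,(a_i+s)\le2G\eta\le\varrho .
\end{equation}

\paragraph{Local policies:} We claim that for $l=0,\dots,L$ and all $i,j$,
\begin{equation}\label{eq:ball}
K^{(j)}_{n,l}\in\G\qquad\text{and}\qquad
\big\|\nabla C^{(j)}(K^{(j)}_{n,l})-\nabla C^{(i)}(K_n)\big\|_F\le\zeta+\frac{a_i+s}{15}.
\end{equation}
For $l=0$ this follows from \eqref{eq:het}. Suppose it holds for $0,\dots,l-1$. Write $K^{(j)}_{n,l}=K_n-\alpha g$, where $\alpha=l\eta_l\le\eta/\eta_g$ and $g$ is the mean of $g^{(j)}_{n,0},\dots,g^{(j)}_{n,l-1}$. Averaging \eqref{eq:ball} and using the first half of \eqref{eq:acc},
\[
\|g-\nabla C^{(i)}(K_n)\|_F\le s'+\frac{a_i+s'}{15}.
\]
It follows that $\|g\|_F\le\frac{16}{15}\sqrt m\,(a_i+s)$. Since $\eta_g\ge16\sqrt m$, we get
\[
\alpha\|g\|_F\le\eta\,\frac{a_i+s}{15}\le\varrho .
\]
Now \eqref{eq:smooth}, \eqref{eq:het} and $\ell\eta\le1$ give the inequality in \eqref{eq:ball} at step $l$. Also, Lemma~\ref{lem:step} applies with $\nu=m\epsilon$ and gives
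\[
f_i(K^{(j)}_{n,l})\le(1-\theta)\Delta_i+\theta\,\Phi_i(m\epsilon),\qquad \theta\le\ell\alpha\le1/\eta_g .
\]
If $\beta=1$, then $\Phi_i(m\epsilon)\le\Delta_i$ by \eqref{eq:regime}. If $\beta>1$, then $\theta\,\Phi_i(m\epsilon)\le m\Delta_i/\eta_g\le(\beta-1)\Delta_i$ by \eqref{eq:steps}. In both cases $f_i(K^{(j)}_{n,l})\le\beta\Delta_i$ for all $i$, which proves \eqref{eq:ball}.

\paragraph{Global policy:} By \eqref{eq:alg}, $K_{n+1}=K_n-\eta g$, where $g$ is now the mean of all $m$ directions of the round. Averaging \eqref{eq:ball} and using the second half of \eqref{eq:acc},
\[
\|g-\nabla C^{(i)}(K_n)\|_F\le s+\frac{a_i+s}{15}.
\]
By \eqref{eq:short}, $\eta\|g\|_F\le\varrho$. Lemma~\ref{lem:step} with $\nu=\epsilon$ gives
\[
f_i(K_{n+1})\le\Big(1-\frac32\eta\lambda_i\Big)f_i(K_n)+\frac32\eta\lambda_i\,\Phi_i(\epsilon).
\]
The right side is at most $\Delta_i$, which closes the induction. Iterating this inequality proves the theorem, because $\Phi_i(\epsilon)=2\mathcal B_i+2\epsilon/\lambda_i$. \hfill$\Box$

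\subsection{The model-free setting}\label{app:prob}

\subsubsection{Auxiliary Lemma}

\begin{lemma}[\citealp{pinelis}]\label{lem:hoeffding}
Let $X_1,\dots,X_k$ be martingale differences in a Euclidean space, each of norm at most $c$. For $u>0$,
\[
\mathbb P\big(\|X_1+\dots+X_k\|\ge ku\big)\le2\exp\big(-ku^2/(2c^2)\big).
\]
\end{lemma}
\begin{proof}
Put $w=u/c^2$. The function $y\mapsto\cosh(w\sqrt y)$ has nonnegative Taylor coefficients, so it is increasing and convex on $[0,\infty)$. Let $S$ be a partial sum and $X$ the next increment. The variable $\|S\|^2+2\langle S,X\rangle+c^2$ dominates $\|S+X\|^2$ and lies between $(\|S\|-c)^2$ and $(\|S\|+c)^2$. Its conditional mean is the midpoint of this interval. Bounding the convex function by its chord,
\[
\E\big[\cosh(w\|S+X\|)\mid\text{past}\big]\le\cosh(w\|S\|)\cosh(wc).
\]
Hence $\E\cosh(w\|X_1+\dots+X_k\|)\le\exp(kw^2c^2/2)$, and Markov's inequality finishes the proof.
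\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:var}}

\paragraph{Bounding one sample:} Fix an agent and $K\in\G$, and let $P$ belong to $K+U$. By \eqref{eq:bounded}, we may use \eqref{eq:lyap} with $c=2\bar C$. We have $0\le\widehat C=x_0^\top Px_0-x_\tau^\top Px_\tau\le2\bar CH^2/\mu$, so $\|Z\|_F\le b$. Moreover, by the choice of $\tau$,
\[
0\le C(K+U)-\E[\widehat C\mid U]=\E[x_\tau^\top Px_\tau\mid U]\le\Big(1-\frac1{2\kappa}\Big)^\tau2\bar C\le\frac{r\sqrt\epsilon}{4d}.
\]
Thus $\E Z$ is within $\sqrt\epsilon/4$ of $\frac d{r^2}\E[C(K+U)U]$. By the divergence theorem, the latter equals $\E\nabla C(K+V)$, with $V$ uniform on the ball $\|V\|_F\le r$. By \eqref{eq:smooth}, this is within $\ell r\le\sqrt\epsilon/4$ of $\nabla C(K)$. Therefore
\begin{equation}\label{eq:bias}
\|\E Z-\nabla C(K)\|_F\le\sqrt\epsilon/2 .
\end{equation}

\paragraph{Bounding the averages:} Order all samples by round, then local step, then agent, then sample index. The policy $K$ at which a sample $Z$ is taken is determined by the earlier draws. Put $X=Z-\E[Z\mid\text{past}]$ if $K\in\G$, and $X=0$ otherwise. These are martingale differences with $\|X\|_F\le2b$.

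In each round, apply Lemma~\ref{lem:hoeffding} to the $n_s$ samples of each local estimate with $u=\sqrt{ML\epsilon}/2$, and to all $MLn_s$ samples with $u=\sqrt\epsilon/2$. Each of these $N(ML+1)\le2MLN$ bounds fails with probability at most
\[
2\exp\Big(-\frac{MLn_s\epsilon}{32b^2}\Big)\le\frac\delta{2MLN}.
\]
By \eqref{eq:bias}, each $\xi^{(j)}_{n,l}$ is within $\sqrt\epsilon/2$ of the mean of its $n_s$ variables $X$; both vanish if $K^{(j)}_{n,l}\notin\G$. So \eqref{eq:acc} holds whenever none of the bounds fails. \hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:var}, the run is $\epsilon$-accurate with probability at least $1-\delta$. On this event, Theorem~\ref{thm:det} gives items 1 and 2, and
\[
f_i(K_N)\le\exp(-\eta\lambda_iN)\,\Delta_i+2\mathcal B_i+\epsilon_i'/2 .
\]
For $N$ as in item 3, the first term is at most $\epsilon_i'/2$. \hfill$\Box$

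\subsubsection{Proof of Corollary~\ref{cor:orig}}

Condition \eqref{eq:regime} holds by assumption, so we check \eqref{eq:params}. We have $c_0\epsilon\le\sqrt\epsilon/2$, which gives the condition on $r$. With $y=8d\bar C/(r\sqrt\epsilon)$, it also gives $\tau\ge\kappa y\ge2\kappa\log y$. With $p=1/(c_0^2\epsilon)$, we have $2^{p-1}\ge2N$, and so
\[
\frac{ML\epsilon\,n_s}{32b^2}\ge p\log\frac{2ML}\delta\ge\log\frac{2ML}\delta+(p-1)\log2\ge\log\frac{4MLN}\delta. \tag*{$\Box$}
\]

\end{document}
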